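# Coarse-grained look-ahead can be exponentially worse than the bootstrap filter in agent-based SIS models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ju, Heng and Jacob (2021) estimate the likelihood of an agent-based SIS model with a controlled particle filter, steered towards future case counts by a coarse-grained copy of the model. We determine how many particles it needs in a population of size $N$. Suppose that the data come from the parameter being evaluated, that the number of observations is fixed and at least three, and that the initial infection probability is constant. Suppose also that the infection and recovery rates are bounded away from zero, with a sum bounded away from one. The bootstrap filter then needs $O(1)$ particles on every regular network. On the complete graph, when just one of the two rates varies across agents, the logarithm of the number needed by the controlled filter is of order $V^2/N$, up to an additive constant. Here $V$ is the within-cluster sum of squares of that rate. For identical agents on a vertex-transitive network of degree $d$, the order is $N/d^2$. Both can be proportional to $N$. For evenly spaced rates on the complete graph, the best clustering reduces the number of particles plus table entries to $\exp\Theta(N^{1/5}\log^{4/5}N)$. We also find the corresponding optimum over all proposals based on cluster counts, for evenly spaced recovery rates and a slightly wrong infection rate.

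## 1 Introduction

### 1.1 Look-ahead particle filters for agent-based models

The likelihood of an agent-based epidemic model is a sum over exponentially many histories. It is commonly estimated by sequential Monte Carlo (SMC), most simply by the bootstrap particle filter (BPF) of Gordon et al. (1993). Twisted and controlled filters try to do better by using future observations (Whiteley and Lee, 2014; Guarniero et al., 2017; Heng et al., 2020).

Ju, Heng and Jacob (2021), henceforth JHJ, seek methods whose cost is polynomial in $N$. Their controlled SMC (cSMC) computes its look-ahead in a coarse model, where everyone mixes with everyone and individual rates are replaced by averages over clusters. With $N=100$ they report a variance over a hundred times smaller than that of the BPF. Their error bounds do not track the growth of their constants in $N$. We show that the ranking of the two filters can reverse as $N$ grows, by an exponential factor, and we determine how much clustering can help.

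Johansen and Doucet (2008) observed that looking one step ahead can increase the asymptotic variance. The collapse studied by Bengtsson et al. (2008) is caused by high-dimensional observations, whereas ours are scalar. Rebeschini and van Handel (2015) trade block size against particle number in a different, biased filter. Golowich et al. (2026) and Zhu and Lu (2026) study imperfect twisting functions in language-model inference, with bounds in terms of the horizon. Rimella et al. (2023, 2025) develop proposals and approximate likelihoods for epidemics with individual-level observations. We know of no earlier lower bound in $N$ for the filter of JHJ. Our two general tools for SMC (Lemma A.1) adapt arguments that Chatterjee and Diaconis (2018) gave for importance sampling.

### 1.2 The SIS model and its controlled filter

Agents $n\in[1:N]$ are the vertices of a network, with neighbourhoods $\mathcal N(n)$ and degrees $\mathcal D(n)\ge1$. A state is a vector $x\in\{0,1\}^N$, where $1$ means infected. For any vector $v$, write $I(v)=\sum_n v^n$.

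Initially, agents are infected independently with a common probability $\alpha_0\in(0,1)$. The transition $f(\cdot\mid x)$ is a product of Bernoulli laws with probabilities
$$
\alpha^n(x)=(1-\gamma^n)x^n+(1-x^n)\frac{\lambda^n}{\mathcal D(n)}\sum_{m\in\mathcal N(n)}x^m,\qquad \lambda^n,\gamma^n\in(0,1).
$$
For $t\in[0:T]$ we observe $Y_t\sim\mathrm{Bin}(I(X_t),\rho)$, with $\rho\in(0,1)$ fixed. Its mass function is written $g(y\mid x)$ or $g(y\mid I(x))$. We treat the initial law as a transition from a dummy state $x_{-1}$.

Partition the agents into $K$ clusters of sizes $N_1,\dots,N_K$, without using the data. Let $\bar\lambda^n,\bar\gamma^n$ be the average rates in the cluster of $n$. The coarse model replaces $\alpha$ by
$$
\bar\alpha^n(x)=(1-\bar\gamma^n)x^n+(1-x^n)\bar\lambda^n I(x)/N .
$$
Let $\psi_t^\star(x)$ and $\psi_t(x)$ be the probabilities of $y_{t:T}$ given $X_t=x$ in the true and coarse models, respectively. The function $\psi_t$ depends only on the vector $I^{1:K}(x)$ of cluster counts. It is stored as a table with
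$$
W=\prod_{k=1}^K(1+N_k)
$$
entries. The cSMC proposals and weights are
$$
q_t(x\mid x')=\frac{f(x\mid x')\psi_t(x)}{f(\psi_t\mid x')},\qquad 
G_t(x)=\frac{g(y_t\mid x)f(\psi_{t+1}\mid x)}{\psi_t(x)},
$$
where $f(\psi\mid x')=\sum_x f(x\mid x')\psi(x)$ and $\psi_{T+1}=1$. With $P$ particles and multinomial resampling, the likelihood $p=p(y_{0:T})$ is estimated by
$$
\hat p=f(\psi_0\mid x_{-1})\prod_{t=0}^T\frac1P\sum_{i=1}^PG_t(X_t^{(i)}).
$$
The case $K=1$ is the main algorithm of JHJ, and general $K$ is their Appendix B.4. Replacing every $\psi_t$ by $1$ gives the BPF.

For any filter, let $P^\star$ be the least $P$ such that
$$
\mathbb P\big(|\hat p/p-1|\le 1/2\big)\ge 3/4 .
$$
The probability covers both the data and the filter. Except in Section 5, **the data are generated at the parameter used by the filter**. We use two assumptions, for a fixed small $\kappa>0$.

**Assumption 1.** For all $n$, we have $\lambda^n,\gamma^n\ge\kappa$ and $\lambda^n+\gamma^n\le1-\kappa$.

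**Assumption 2.** The horizon $T$ is fixed, $\kappa\le\alpha_0\le1-\kappa$, and $N$ is sufficiently large.

Positive constants $c,C$ may change between occurrences. Unless stated otherwise they depend only on $\kappa$ and $\rho$, and also on $T$ under Assumption 2.

Section 2 bounds $P^\star$ in terms of the drift error of the coarse model. Sections 3 and 4 evaluate that error for heterogeneous agents and for networks. Section 5 treats arbitrary functions of cluster counts, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 General networks

### 2.1 A lower bound

JHJ measure the error of coarse-graining by $\sum_n|\alpha^n(x)-\bar\alpha^n(x)|$. Our bounds use the signed sum, which is the error in the predicted next count, together with the conditional variance of that count:
$$
B(x)=\sum_n\{\alpha^n(x)-\bar\alpha^n(x)\},\qquad \sigma^2(x)=\sum_n\alpha^n(x)\{1-\alpha^n(x)\}.
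$$

**Proposition 2.1.** Consider any network, any $\alpha_0$, any $T\ge2$, and any partition with $\bar\lambda^n+\bar\gamma^n\le1-\kappa$ for all $n$. For $0<b\le N$, let
$$
E_b=\{|B(X_{T-1})|\ge b,\ \sigma^2(X_{T-2})\ge\kappa N\},
$$
where $X$ is the epidemic that generated the data. For every event $H$ determined by the data and every $\eta\in(0,1]$, cSMC satisfies
$$
\mathbb P(H,\ \hat p\ge\eta p)\le C(P+\eta^{-1})e^{-cb^2/N}+\eta^{-1}\mathbb P(H\setminus E_b).
$$
The constants depend only on $\kappa$ and $\rho$.

The idea is that a typical observation looks to the coarse model like a deviation of order $b$. The proposal explains part of that deviation by shifting the preceding count by order $b$. The smoothing distribution makes no such shift, and the proposal reaches it only with probability $e^{-cb^2/N}$. The proof, in Appendix B.1, bounds this probability uniformly over the parent particle. It therefore applies to every unbiased resampling scheme, and to no resampling.

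### 2.2 Upper bounds

Define
$$
\mathcal B=\max_{0\le t<T}\ \max_{j,l\ge0,\ j+l\le T}\ \mathbb E\Big|\sum_n(\bar\lambda^n)^j(\bar\gamma^n)^l\{\alpha^n(X_t)-\bar\alpha^n(X_t)\}\Big|.
$$
With one cluster, this is just $\max_{t<T}\mathbb E|B(X_t)|$.

**Proposition 2.2.** Let Assumption 2 hold.

(a) If the network is regular and $N^{-1}\sum_n\gamma^n\le1-\kappa$, then $P^\star_{\rm BPF}\le C$.

(b) Under Assumption 1, for every network and partition, $\log P^\star_{\rm cSMC}\le C(1+\mathcal B^2/N)$.

Appendix B.2 contains the proof.

## 3 Heterogeneous agents on the complete graph

Write $\tilde\lambda^n=\lambda^n-\bar\lambda^n$ and $\tilde\gamma^n=\gamma^n-\bar\gamma^n$, and let
$$
V=\sum_n\{(\tilde\lambda^n)^2+(\tilde\gamma^n)^2\}.
$$
This is the $K$-means objective of the partition. Within a cluster, the infected agents are disproportionately those who recover slowly or are easily infected. Averaging the rates ignores this selection.

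**Proposition 3.1.** Let the network be complete and let Assumption 1 hold. Suppose that one of the two rates is the same for all agents. The other rate and the partition are arbitrary.

(a) Under Assumption 2 with $T\ge2$,
$$
cV^2/N-C\ \le\ \log P^\star_{\rm cSMC}\ \le\ C(1+V^2/N),\qquad\text{while}\qquad P^\star_{\rm BPF}\le C .
$$

(b) Let $\delta>0$. For every $T\ge3$, every $\alpha_0\in(0,1)$ and every $P\le e^{cV^2/N}$, cSMC satisfies
$$
\mathbb P\big(Y_T\ge\delta N,\ \hat p\ge e^{-cV^2/N}p\big)\le Ce^{-cV^2/N},
$$
with constants depending only on $\kappa,\rho,\delta$.

Part (b) allows long series and $\alpha_0=1/N$. When $V$ is of order $N$ and the epidemic is still widespread at the last observation, it shows that exponentially many particles can still underestimate the likelihood by an exponential factor.

More clusters reduce $V$ but enlarge the table. Call a rate *evenly spaced* if its values are $a+\ell n/N$, $n\in[1:N]$, for fixed $a,\ell>0$.

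**Corollary 3.2.** In Proposition 3.1(a), suppose that the varying rate is evenly spaced, and allow constants to depend on $\ell$. The least value of $\log P^\star_{\rm cSMC}$ over partitions into $K$ clusters lies between $cN/K^4-C$ and $C(1+N/K^4)$. Moreover,
$$
\min_{\text{all partitions}}\ (W+P^\star_{\rm cSMC})=\exp\Theta\big(N^{1/5}(\log N)^{4/5}\big).
$$

Thus order $N^{1/4}$ clusters are needed to recover the bounded particle number of the BPF. No clustering has polynomial total cost.

When both rates vary, their contributions to $B$ can cancel. For the main algorithm of JHJ, such cancellation is exceptional.

**Proposition 3.3.** Let the network be complete, let $K=1$, and fix $T\ge2$. Suppose that the empirical distribution of $(\lambda^n,\gamma^n)$ converges weakly to a law $\nu$ on $(0,1)^2$ that is not a point mass and has $\nu(\lambda+\gamma)<1$. For all but at most $2^T$ values of $\alpha_0\in(0,1)$, and all large $N$,
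$$
P^\star_{\rm cSMC}\ge e^{cN},\qquad P^\star_{\rm BPF}\le C,
$$
with constants depending on $\nu,\alpha_0,\rho,T$.

This covers the rates simulated by JHJ, which are logistic transforms of $-1+2w$ and $-1-w$ with $w$ standard normal. Each has mean below $1/2$ by the symmetry of $w$. Here, however, $\alpha_0$ is fixed, whereas they use $1/N$. The proofs for this section are in Appendix C.1.

## 4 Identical agents on a network

The coarse model also ignores the tendency of infected agents to be neighbours.

**Proposition 4.1.** Let all agents have the same rates, and let Assumptions 1 and 2 hold with $T\ge2$. Suppose that the network is $d$-regular and that its rooted balls of radius $T$ are all isomorphic. For every partition,
$$
cN/d^2-C\ \le\ \log P^\star_{\rm cSMC}\ \le\ C(1+N/d^2),\qquad\text{while}\qquad P^\star_{\rm BPF}\le C .
$$

The hypothesis covers all vertex-transitive networks, such as tori and disjoint households of equal size, and all regular networks of girth greater than $2T+1$. On these networks, polynomially many particles suffice exactly when $d=\Omega(\sqrt{N/\log N})$. The proof is in Appendix C.2.

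## 5 Arbitrary functions of cluster counts

One could fill the table differently, for example by learning it. Call an SMC method *count-based* if
$$
q_t(x\mid x')=f(x\mid x')\,\varphi_t\big(x',I^{1:K}(x)\big).
$$
The functions $\varphi_t$ may depend arbitrarily on the data and the parameter. Any weighting and resampling scheme satisfying the standard property (A.1) below is allowed.

The BPF is count-based, so this class has no obstruction at the true parameter in the settings above. Inference also requires likelihoods at other parameters, and there the whole class is limited.

**Proposition 5.1.** Let the network be complete, with a common infection rate $\lambda$, and let Assumptions 1 and 2 hold with $T\ge1$. There is $\varepsilon_0(\kappa,\rho,T)>0$ with the following property. Fix $\varepsilon\in(0,\varepsilon_0]$, generate the data with infection rate $\lambda+\varepsilon$, and estimate their likelihood at $\lambda$. For large $N$ and every partition:

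(a) every count-based method has $\log P^\star\ge c\varepsilon^2V-C\log N$;

(b) some count-based method has $\log P^\star\le C(\varepsilon^2V+\log W)$.

**Corollary 5.2.** In this setting, suppose that the recovery rates are evenly spaced. The minimum of $W+P^\star$ over all partitions and count-based methods is $\exp\Theta(N^{1/3}(\log N)^{2/3})$, with constants also depending on $\varepsilon$ and $\ell$.

At a wrong parameter, future observations carry information about which members of a cluster are infected. A count-based proposal leaves that choice to the prior. The proofs are in Appendix D.

## 6 Discussion

In Propositions 3.1(a) and 4.1, coarse-grained look-ahead keeps the particle number bounded exactly when its drift error is $O(\sqrt N)$, the size of the noise in a count. Unweighted averages and mean-field mixing can each produce errors of order $N$. This is compatible with the gains reported by JHJ at $N=100$. We have not optimized constants or run simulations, and we do not locate the population size at which the ranking reverses.

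Our lower bounds concern the stated classes of samplers. Agent-level proposals that need no table, such as those of Rimella et al. (2023), do not pay the cost $W$. We have not treated the SIR model or the translated Poisson variants of cSMC. The best clustering when both rates vary also remains open, since a partition might exploit cancellation.

## A Auxiliary results

### A.1 Sample size bounds

Fix data with $p>0$. Let $\pi$ be the smoothing distribution of $X_{0:T}$, and $\hat\pi$ the weighted empirical distribution of the final ancestral paths. Standard SMC methods satisfy
$$
\mathbb E[\hat p\,\hat\pi(\phi)]\le p\,\pi(\phi)\qquad\text{for all }\phi\ge0, \tag{A.1}
$$
with equality when the proposals cover the support of $\pi$ (Del Moral, 2004). For cSMC, $\psi_t^\star(x)>0$ implies $\psi_t(x)>0$. Indeed the two agree at $x=0$, and the coarse chain can move from any nonzero state to any state.

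**Lemma A.1.** (a) Consider any SMC method satisfying (A.1). For $t\in\mathcal T\subseteq[0:T]$, let $A_t$ be a set of pairs such that $q_t(\{x:(x',x)\in A_t\}\mid x')\le a$ for every possible parent $x'$. Then
$$
\mathbb P(\hat p\ge\eta p)\le|\mathcal T|Pa+\eta^{-1}\pi\big((X_{t-1},X_t)\notin A_t\text{ for all }t\in\mathcal T\big).
$$

(b) For cSMC, or for the BPF with $\psi_t=1$, put
$$
Z_t=\sum_xp(X_t=x,y_{0:t-1})\psi_t(x),\qquad r_t=\frac{\psi^\star_t(X_t)}{\psi_t(X_t)}\frac{Z_t}{p}.
$$
For every $M>0$,
$$
\mathbb E|\hat p/p-1|\le\sum_{t=0}^T\Big\{\sqrt{M/P}+2\pi(r_t>M)\Big\}.
$$

*Proof.* (a) The probability that some particle makes a transition in some $A_t$ is at most $|\mathcal T|Pa$. If none does, then $\hat p=\hat p\,\hat\pi(\phi)$, where $\phi$ indicates the paths avoiding every $A_t$. Apply (A.1) and Markov's inequality.

(b) Let $\hat Z_t$ be the product defining $\hat p$, stopped after the factor for time $t-1$. Put $h_t=\psi_t^\star/\psi_t$ and
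$$
S_t=\hat Z_t\,P^{-1}\sum_ih_t(X_t^{(i)}),\qquad S_{-1}=p .
$$
Then $S_T=\hat p$. Given the past, the time-$t$ particles are independent with a common law $\nu_t$. The recursion $\psi^\star_{t-1}=g(y_{t-1}\mid\cdot)f(\psi_t^\star\mid\cdot)$ gives $\hat Z_t\nu_t(h_t)=S_{t-1}$. Induction on $t$ gives
$$
\mathbb E[\hat Z_t\nu_t(\phi)]=\sum_xp(X_t=x,y_{0:t-1})\psi_t(x)\phi(x).
$$
Split $h_t$ according to whether it exceeds $m=Mp/Z_t$. The lower part has variance at most $m\nu_t(h_t)$, so
$$
\mathbb E|S_t-S_{t-1}|\le\mathbb E\Big[\hat Z_t\sqrt{m\nu_t(h_t)/P}\Big]+2\,\mathbb E\big[\hat Z_t\nu_t(h_t\mathbf 1_{h_t>m})\big].
$$
By Cauchy–Schwarz, the first term is at most $\sqrt{mZ_tp/P}=p\sqrt{M/P}$. The second equals $2p\,\pi(r_t>M)$. Sum over $t$. ∎

### A.2 Poisson binomial probabilities

Let $\mathrm{PB}(\cdot\,;a)$ be the law of a sum of independent Bernoulli variables with probabilities $a\in[0,1]^N$. Such a law $Q$ is unimodal, and its modes differ from its mean by less than one (Darroch, 1964). In particular, $Q(k+1)\le Q(k)$ whenever the integer $k$ is at least the mean.

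**Lemma A.2.** Let $z\in[0:N]$ and $r\ge0$. Suppose that either $a\le a'$ coordinatewise and $z\ge I(a')+1+r$, or $a\ge a'$ and $z\le I(a')-1-r$. Then
$$
\mathrm{PB}(z;a')\ge \mathrm{PB}(z;a)\exp\{r\,|I(a')-I(a)|/N\}.
$$

*Proof.* Exchanging successes and failures reduces the second case to the first. In the first case, raise the coordinates one at a time. Let $Q$ be the law of the sum of the other variables. Its mean is at most $z-1-r\le(z-1)(1-r/N)$.

Multiplying all their odds by $(1-r/N)^{-1}$ multiplies the mean by at most that factor, so the new mean is at most $z-1$. Darroch's theorem for the new law gives $Q(z)\le(1-r/N)Q(z-1)$. The derivative of $\mathrm{PB}(z;\cdot)$ in the coordinate being raised is therefore
$$
Q(z-1)-Q(z)\ge (r/N)Q(z-1)\ge(r/N)\,\mathrm{PB}(z;\cdot).
$$
Integrate this inequality. ∎

### A.3 Concentration

**Lemma A.3.** On a regular network, if $\phi$ is 1-Lipschitz for the Hamming distance, then
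$$
\mathbb P(|\phi(X_t)-\mathbb E\phi(X_t)|\ge r)\le2\exp\{-r^2/(4^tN)\}.
$$

*Proof.* Changing one coordinate of $x$ changes $\alpha(x)$ by at most $2$ in $\ell^1$. By coupling, $f$ maps $L$-Lipschitz functions to $2L$-Lipschitz functions. Under a product law, a centred $L$-Lipschitz function has moment generating function at most $e^{s^2NL^2/8}$ (McDiarmid, 1989). Applying this successively at times $t,t-1,\dots,0$ gives the bound $\exp(s^2N4^t/6)$. Chernoff's inequality concludes. ∎

We also record a simple fact. The events that the individual agents are infected throughout $[0:T]$ are independent. If $\alpha_0\ge\kappa$ and $N^{-1}\sum_n\gamma^n\le1-\kappa$, their average probability is at least $\kappa^{T+1}$ by Jensen's inequality. So, for fixed $T$ and $\delta_0=\rho\kappa^{T+1}/2$, on any network,
$$
\mathbb P\big(I(X_t)\ge Y_t\ge\delta_0N\text{ for all }t\le T\big)\ge1-Ce^{-cN}. \tag{A.2}
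$$

## B Proofs for general networks

### B.1 Lower bound

*Proof of Proposition 2.1.* Let $\zeta>0$ be a small constant depending on $\kappa,\rho$. By enlarging $C$, we may assume that $b^2/N$, and hence $b$, exceeds any required constant.

Let $A$ be the set of pairs $(x',x)$ that satisfy the following conditions, where $a=\alpha(x')$:

1. $|B(x)|\ge b$.
2. Both $\sum_na^n(1-x^n)$ and $\sum_n(1-a^n)x^n$ are at least $\kappa N/2$.
3. Each of $|I(x)-I(a)|$, $|y_{T-1}-\rho I(x)|$ and $|y_T-\rho I(\alpha(x))|$ is at most $\zeta^2b$.

Under $f(\cdot\mid x')$, both sums in condition 2 have mean $\sigma^2(x')$. Given $X_{T-1}=x$, the law of $Y_T$ is $\mathrm{PB}(\cdot\,;\rho\alpha(x))$. Hoeffding's inequality therefore gives
$$
\mathbb P\big(E_b,\ (X_{T-2},X_{T-1})\notin A\big)\le Ce^{-cb^2/N}. \tag{B.1}
$$
We claim that, for all data and all possible parents $x'$,
$$
q_{T-1}(\{x:(x',x)\in A\}\mid x')\le4e^{-cb^2/N}. \tag{B.2}
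$$
The proposition follows from these two bounds by applying Lemma A.1(a) with $\mathcal T=\{T-1\}$ and averaging over data in $H$.

To prove (B.2), fix $x'$ and a sign $\tau\in\{-1,1\}$. Let $A^\tau=\{x:(x',x)\in A,\ \tau B(x)\ge b\}$. Put $s=\zeta b/N$, and define the product law $f_\tau(x)\propto f(x\mid x')e^{\tau sI(x)}$.

Couple $\xi\sim f(\cdot\mid x')$ and $\tilde\xi\sim f_\tau$ monotonically, independently over coordinates. If $\tau=1$, a zero of $\xi$ at position $n$ is flipped with probability
$$
\frac{a^n(e^s-1)}{1+a^n(e^s-1)}\in[sa^n/2,\ 2sa^n].
$$
If $\tau=-1$, ones are flipped, and the same formula holds with $1-a^n$ in place of $a^n$. Given $\xi=x\in A^\tau$, the number $J$ of flips has mean between $\kappa\zeta b/4$ and $2\zeta b$. By Chebyshev's inequality, with conditional probability at least $1/2$,
$$
\kappa\zeta b/8\le J\le3\zeta b. \tag{B.3}
$$
Suppose that (B.3) holds and write $\tilde x$ for the resulting state. We have
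$$
\psi_{T-1}(x)=g(y_{T-1}\mid x)\,h(x),\qquad h(x)=\mathrm{PB}(y_T;\rho\bar\alpha(x)).
$$

*The look-ahead factor.* Adding an infection decreases no coordinate of $\bar\alpha$, and raises $I(\bar\alpha)$ by an amount in $[\kappa,2]$. By conditions 1 and 3,
$$
\tau\{y_T-\rho I(\bar\alpha(\tilde x))\}\ge\rho b-\zeta^2b-6\zeta b\ge\rho b/2+1 .
$$
Lemma A.2 gives $h(\tilde x)\ge h(x)\exp\{\rho^2\kappa Jb/(2N)\}$.

*The observation factor.* Every $i$ between $I(x)$ and $I(\tilde x)$ satisfies $i\ge\kappa N/4$ and $|y_{T-1}-\rho i|\le4\zeta b$. Also,
$$
\frac{g(y\mid i-1)}{g(y\mid i)}=1+\frac{\rho i-y}{(1-\rho)i}.
$$
Hence $g(y_{T-1}\mid\tilde x)\ge g(y_{T-1}\mid x)e^{-C_1\zeta Jb/N}$, where $C_1$ does not depend on $\zeta$.

*The change of measure.* For $\zeta\le\kappa/8$ we have $\zeta^2b\le J$. Jensen's inequality for the normalizing constant of $f_\tau$ gives
$$
\frac{f(\tilde x\mid x')}{f_\tau(\tilde x)}\ge e^{-\tau s\{I(\tilde x)-I(a)\}}\ge e^{-s(J+\zeta^2b)}\ge e^{-2\zeta Jb/N}.
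$$

Choose $\zeta$ so that also $(C_1+2)\zeta\le\rho^2\kappa/4$. By (B.3), the three exponents then sum to at least $cb^2/N$. Thus
$$
f(\psi_{T-1}\mid x')=\mathbb E\Big[\psi_{T-1}(\tilde\xi)\frac{f(\tilde\xi\mid x')}{f_\tau(\tilde\xi)}\Big]\ge\tfrac12e^{cb^2/N}\sum_{x\in A^\tau}f(x\mid x')\psi_{T-1}(x).
$$
Summing over the two signs proves (B.2). ∎

### B.2 Upper bounds

*Proof of Proposition 2.2.* We use $O_{\mathbb P}$ under the joint law of $(X,Y)$, uniformly over the models considered. Average Lemma A.1(b) over the data. It then suffices to show, for each $t$, that $r_t=O_{\mathbb P}(1)$ in (a) and $\log^+r_t=O_{\mathbb P}(1+\mathcal B^2/N)$ in (b). We may work on the event in (A.2).

Put $k=T-t+1$. Summing over $y_{t:T}$ shows that $\psi_t^\star(X_t)/\prod_{s\ge t}g(Y_s\mid X_s)$ has conditional mean at most one given $X$. Each factor $g$ is at most $C/\sqrt N$ when $I(X_s)\ge\delta_0N$. Hence
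$$
\psi_t^\star(X_t)=O_{\mathbb P}(N^{-k/2}). \tag{B.4}
$$

(a) Here $r_t=\psi_t^\star(X_t)/p(Y_{t:T}\mid Y_{0:t-1})$. Lemma A.3 gives $\operatorname{Var}Y_s\le CN$. For any $\eta>0$, the vector $Y_{t:T}$ therefore lies, with probability at least $1-\eta$, in a deterministic set $\mathcal Y$ of size $O_\eta(N^{k/2})$. The probability that it lies there and has conditional probability less than $\eta/|\mathcal Y|$ is at most $\eta$. With (B.4), this proves (a).

(b) As a function of $y_{0:T}$, the quantity $Z_t$ is a probability mass function. It is the likelihood in the model that uses true transitions up to time $t$ and coarse ones afterwards. Thus $\mathbb E[Z_t/p]\le1$, and it remains to bound $\psi_t(X_t)$ from below.

Run a coarse chain $\bar X_{t:T}$ from $\bar X_t=X_t$ with fresh randomness, so that
$$
\psi_t(X_t)=\mathbb E\Big[\prod_{s\ge t}g(Y_s\mid\bar X_s)\ \Big|\ X,Y\Big].
$$
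Let $F_{jl}(x)=\sum_n(\bar\lambda^n)^j(\bar\gamma^n)^lx^n$. Then
$$
F_{jl}(\bar\alpha(x))=F_{jl}(x)-F_{j,l+1}(x)+F_{j+1,l}(\mathbf 1-x)F_{00}(x)/N .
$$
Put $e_s=\max_{j+l\le T-s}\mathbb E|F_{jl}(X_s)-F_{jl}(\bar X_s)|$. In each chain, the conditional standard deviation of $F_{jl}$ over one step is at most $\sqrt N/2$. So $e_t=0$ and $e_{s+1}\le4e_s+\mathcal B+\sqrt N$.

Write $\beta=\mathcal B+\sqrt N$ and $R=\max_{s\ge t}|Y_s-\rho I(\bar X_s)|$. We obtain $\mathbb ER\le C\beta$. For any $L\ge1$, outside an event of probability $C/L$, it follows that $\mathbb P(R\le L\beta\mid X,Y)\ge1/2$. Let $\delta_1>0$ be a small constant, and distinguish two cases.

If $L\beta\le\delta_1N$, then $R\le L\beta$ forces $I(\bar X_s)\ge\delta_0N/2$ and puts $Y_s/I(\bar X_s)$ within $\min(\rho,1-\rho)/2$ of $\rho$. Stirling's formula gives
$$
\psi_t(X_t)\ge cN^{-k/2}\exp(-CL^2\beta^2/N).
$$
If $L\beta>\delta_1N$, consider the coarse path on which everyone is infected after time $t$. It gives $\psi_t(X_t)\ge e^{-CN}$, which implies the same bound. Combining this bound with (B.4) proves (b). ∎

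## C The drift error

### C.1 Complete graph

Put $U_t=\min\{1,I(X_t)/(N-1)\}$. For weights $\omega^n\in[0,1]$ that are constant on clusters, we have $\sum_n\omega^n\tilde\lambda^n=0$. Hence
$$
\sum_n\omega^n\{\alpha^n(X_t)-\bar\alpha^n(X_t)\}=-\sum_n\omega^n(\tilde\gamma^n+U_t\tilde\lambda^n)X_t^n+O(1). \tag{C.1}
$$

*Proof of Proposition 3.1.* Define random polynomials in $(\lambda,\gamma)$ by
$$
m_0=\alpha_0,\qquad m_{t+1}=(1-\gamma)m_t+(1-m_t)\lambda U_t,
$$
and write $m_t^n=m_t(\lambda^n,\gamma^n)$. Let $\|\cdot\|$ be the sub-Gaussian Orlicz norm. We first show that, for deterministic $w\in[-1,1]^N$ and uniformly in $t$,
$$
\Big\|\sum_nw^n(X_t^n-m_t^n)\Big\|\le C\sqrt N . \tag{C.2}
$$
With $\xi_s=X_s-\mathbb E[X_s\mid X_{s-1}]$, the two recursions give
$$
X_t^n-m_t^n=\sum_{k=0}^t\xi_{t-k}^n\prod_{r=t-k}^{t-1}\{(1-\gamma^n-\lambda^n)+\lambda^n(1-U_r)\}.
$$
The product equals $\sum_{j=0}^k\theta_{kj}b_{kj}^n$, where the random numbers $\theta_{kj}\in[0,1]$ do not depend on $n$, and
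$$
0\le b_{kj}^n=\binom kj(\lambda^n)^j(1-\gamma^n-\lambda^n)^{k-j}\le(1-\kappa)^k .
$$
Hoeffding's inequality, conditionally on $X_{t-k-1}$, gives $\|\sum_nw^nb_{kj}^n\xi_{t-k}^n\|\le C(1-\kappa)^k\sqrt N$. Multiplication by $\theta_{kj}$ cannot increase the norm. The triangle inequality and $\sum_k(k+1)(1-\kappa)^k=\kappa^{-2}$ prove (C.2).

By (C.2) and centring within clusters, the quantity in (C.1) equals
$$
-\sum_n\omega^n(\tilde\gamma^n+U_t\tilde\lambda^n)\{m_t(\lambda^n,\gamma^n)-m_t(\bar\lambda^n,\bar\gamma^n)\}+R_t,\qquad\|R_t\|\le C\sqrt N. \tag{C.3}
$$
Differentiating the recursion gives
$$
\begin{aligned}
\partial_\gamma m_{t+1}&=-m_t+(1-\gamma-\lambda U_t)\,\partial_\gamma m_t,\\
\partial_\lambda m_{t+1}&=(1-m_t)U_t+(1-\gamma-\lambda U_t)\,\partial_\lambda m_t.
\end{aligned}
$$
On the convex set of rates allowed by Assumption 1, the common factor lies in $[\kappa,1-\kappa]$. So, for $t\ge1$,
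$$
m_{t-1}\le-\partial_\gamma m_t\le\kappa^{-1},\qquad(1-m_{t-1})U_{t-1}\le\partial_\lambda m_t\le\kappa^{-1}. \tag{C.4}
$$
Equations (C.3) and (C.4) give $\mathcal B\le C(V+\sqrt N)$. Proposition 2.2 now gives both upper bounds in (a).

For the lower bounds, let $H=\{Y_T\ge\delta N\}$. Since $I(\alpha(x))\le2I(x)$, Hoeffding's inequality shows that on $H$, outside an event of probability $3e^{-cN}$,
$$
I(X_{T-j})\ge3^{-j}\delta N\qquad\text{for }0\le j\le\min(3,T).
$$
Then $U_{T-1},U_{T-2}\ge c$ and $\sigma^2(X_{T-2})\ge cN$. Also $c\le m_{T-2}\le1-\kappa$. For $T\ge3$, this holds because $m_{T-2}$ is a convex combination of $1-\gamma$ and $\lambda U_{T-3}$. For $T=2$, it is Assumption 2.

Take $\omega^n=1$ and $t=T-1$ in (C.3). Only one rate varies, so (C.4) shows that all summands have the same sign, and that
$$
|B(X_{T-1})|\ge c_1V-|R_{T-1}|
$$
for a constant $c_1\in(0,1)$. We may assume $V>0$. Set $b=c_1V/2\le N$. After decreasing $\kappa$ in Proposition 2.1, we have $\mathbb P(H\setminus E_b)\le Ce^{-cV^2/N}$, and therefore
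$$
\mathbb P(H,\ \hat p\ge\eta p)\le C(P+\eta^{-1})e^{-c_2V^2/N}.
$$
Taking $\eta=e^{-c_2V^2/(2N)}$ and $P\le\eta^{-1}$ proves (b). Taking $\eta=1/2$ and $\delta=\delta_0$, and using (A.2), proves the lower bound in (a). ∎

*Proof of Corollary 3.2.* A cluster of size $N_k$ has sum of squares at least $\ell^2(N_k^3-N_k)/(12N^2)$, with equality for consecutive agents. By convexity, $V\ge c(N/K^2-1/N)$. Consecutive clusters of nearly equal size have $V\le CN/K^2$ and $\log W\le K\log(1+N)$. This proves the first claim. Taking $K=\lceil(N/\log N)^{1/5}\rceil$ proves the upper bound in the second.

For the lower bound, let $s\ge2$. Either at least half the agents lie in clusters of size at most $s$, or at least half lie in larger clusters. As $\log(1+r)/r$ is decreasing, these cases give, respectively,
$$
\log W\ge\frac{N\log(1+s)}{2s}\qquad\text{or}\qquad V\ge\frac{cs^2}{N}. \tag{C.5}
$$
Take $s=N^{4/5}(\log N)^{1/5}$ and apply Proposition 3.1(a). ∎

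*Proof of Proposition 3.3.* Define deterministic polynomials by $m_0=\alpha_0$ and $m_{t+1}=(1-\gamma)m_t+(1-m_t)\lambda u_t$, where $u_t=\nu(m_t)$. Induction on $t$ and Chebyshev's inequality show that, for every polynomial $\phi$,
$$
N^{-1}\sum_n\phi(\lambda^n,\gamma^n)X_t^n\to\nu(\phi m_t)\quad\text{in probability}.
$$
Taking $\phi=\gamma(1-\gamma)$ shows that $\sigma^2(X_{T-2})\ge cN$ with probability tending to one. By (C.1),
$$
B(X_{T-1})/N\to\beta(\alpha_0):=-\operatorname{Cov}_\nu(\gamma+\lambda u_{T-1},\,m_{T-1}).
$$
As a polynomial in $\alpha_0$, $m_t$ has degree $2^t$ and leading coefficient $a_t\lambda^t$, where $a_0=1$ and $a_{t+1}=-a_t^2\nu(\lambda^t)\ne0$. Thus $\beta$ has degree at most $2^T$, and its coefficient of that degree is
$$
-a_{T-1}^2\,\nu(\lambda^{T-1})\operatorname{Cov}_\nu(\lambda,\lambda^{T-1}).
$$
This is nonzero unless $\lambda$ is $\nu$-almost surely constant.

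If $\lambda$ is constant, then $\gamma$ is not. The coefficient $l_t$ of $\alpha_0$ in $m_t$ satisfies $l_0=1$ and $l_{t+1}=(1-\gamma)l_t+\lambda\nu(l_t)$. It is strictly decreasing in $\gamma$ for $t\ge1$. So the linear coefficient of $\beta$, namely $-\operatorname{Cov}_\nu(\gamma,l_{T-1})$, is positive.

In both cases $\beta$ has at most $2^T$ roots. Away from them, apply Proposition 2.1 with small $\kappa$, $b=|\beta(\alpha_0)|N/2$, $\eta=1/2$ and $H$ the sure event. Proposition 2.2(a) gives the claim for the BPF. ∎

### C.2 Regular networks

*Proof of Proposition 4.1.* Let $S$ be the adjacency matrix divided by $d$. For any partition,
$$
B(x)=-\lambda\{x^\top Sx-I(x)^2/N\},
$$
which is 2-Lipschitz. For $t\le T$, the hypothesis on balls makes $\mathbb EX_t^n$ independent of $n$. Writing $\Gamma$ for the covariance matrix of $X_t$, we get
$$
-\lambda^{-1}\mathbb EB(X_t)=\frac1d\sum_n\sum_{m\in\mathcal N(n)}\Gamma_{nm}-\frac{\operatorname{Var}I(X_t)}N. \tag{C.6}
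$$
The last term is $O(1)$ by Lemma A.3.

Assumption 1 makes $\alpha$ nondecreasing, so the process can be realized as a nondecreasing function of independent uniform variables. Nondecreasing functions of independent variables have nonnegative covariance (Harris, 1960). Hence all entries of $\Gamma$ are nonnegative, and the first term on the right of (C.6) is at most $\operatorname{Var}I(X_t)/d\le CN/d$. Lemma A.3 gives $\mathcal B\le C(N/d+\sqrt N)$, and Proposition 2.2 gives the upper bounds.

Now let $t=T-1\ge1$, and let $n,m$ be neighbours. Then
$$
\Gamma_{nm}=\operatorname{Cov}\big(\alpha^n(X_{t-1}),\alpha^m(X_{t-1})\big).
$$
Condition on $X_{t-2}$. The covariance of the conditional means is nonnegative by Harris's inequality. Under the conditioning, $X_{t-1}$ has a product law with probabilities $a^j\le1-\kappa$. Conditioning further on $X_{t-1}^n$ and using Harris's inequality again bounds the conditional covariance below by
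$$
a^n(1-a^n)\cdot\kappa\cdot\frac{\lambda(1-a^m)}d\ge\frac{\kappa^4a^n}d .
$$
Here the last two factors on the left bound the mean effects of infecting $n$ on $\alpha^n$ and $\alpha^m$. Since $\mathbb Ea^n\ge\kappa^t$, we obtain $\Gamma_{nm}\ge c/d$.

We may assume that $N/d^2$ exceeds a large constant. Then (C.6) gives $|\mathbb EB(X_{T-1})|\ge2b$ with $b=cN/d$. By Lemma A.3, $|B(X_{T-1})|\ge b$ outside probability $2e^{-cN/d^2}$. By (A.2), $\sigma^2(X_{T-2})\ge\kappa^2\delta_0N$ outside probability $Ce^{-cN}$. Apply Proposition 2.1 with a smaller $\kappa$, $\eta=1/2$ and $H$ the sure event. ∎

## D Count-based proposals

*Proof of Proposition 5.1.* We first describe the smoothing distribution, and then compare it with the proposals.

*Step 1: conditioning on the counts.* Put $\lambda_N=\lambda N/(N-1)$. For a path, let $\mathbf z=(I(x_t)/N)_{t=0}^T$ be its prevalence vector. For $z\in[0,1]^{T+1}$, let $\mu_z$ be the law of $N$ independent two-state chains. Chain $n$ has initial probability $\alpha_0$, recovery probability $\gamma^n$, and infection probability $\lambda_Nz_{t-1}$ at step $t$. The prior agrees with $\mu_z$ on paths with $\mathbf z=z$. Define
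$$
\Lambda(z,h)=N^{-1}\log\mu_z(e^{Nh\cdot\mathbf z}).
$$
The mean prevalence at time $t$ under $\mu_z$ depends only on $z_{0:t-1}$. So there is a unique $u$ with $\nabla_h\Lambda(u,0)=u$, and its coordinates lie in $[c,1-c]$. For the same reason, the Jacobian $M$ of $z\mapsto z-\nabla_h\Lambda(z,0)$ at $u$ is lower triangular with unit diagonal.

In a fixed neighbourhood of $(u,0)$, each tilted chain gives mass at least $c$ to every point of $\{0,1\}^{T+1}$. There, the derivatives of $\Lambda$ of any fixed order are bounded, and $\nabla_h^2\Lambda$ has eigenvalues in $[c,C]$, uniformly in $N$. Put $\Sigma=\nabla_h^2\Lambda(u,0)$. For $z$ near $u$, the implicit function theorem gives $h(z)$ with $\nabla_h\Lambda(z,h(z))=z$, and
$$
\begin{aligned}
h(z)&=\Sigma^{-1}M(z-u)+O(|z-u|^2),\\
R(z):=h(z)\cdot z-\Lambda(z,h(z))&=\tfrac12(z-u)^\top M^\top\Sigma^{-1}M(z-u)+O(|z-u|^3).
\end{aligned}
$$
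Let $Q_z\propto e^{Nh(z)\cdot\mathbf z}\mu_z$. Under $Q_z$, the vector $N\mathbf z$ is a sum of independent lattice vectors and has mean $Nz$. When $Nz$ is integral, the local central limit theorem gives $Q_z(\mathbf z=z)\ge cN^{-(T+1)/2}$. It applies uniformly because the summands are bounded and their characteristic functions have modulus at most $e^{-c|\theta|^2}$ on $[-\pi,\pi]^{T+1}$. Therefore
$$
p(\mathbf z=z)=e^{-NR(z)+O(\log N)},\qquad \pi(x_{0:T}\mid\mathbf z=z)\le N^CQ_z(x_{0:T}). \tag{D.1}
$$

*Step 2: locating the posterior counts.* By (C.2) and induction on $t$, the vector $Y/(\rho N)$ differs by $o_{\mathbb P}(1)$ from the analogue of $u$ for the rate $\lambda+\varepsilon$. That analogue is $u+O(\varepsilon)$. It agrees with $u$ at time $0$ and exceeds it by at least $\varepsilon\alpha_0(1-\alpha_0)$ at time $1$. With probability tending to one, therefore,
$$
Y=\rho N(u+\varepsilon w),\qquad c\le|w|\le C,\qquad|w_0|\le\varepsilon .
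$$
Fix such data and write $z=u+\varepsilon v$. Let $D$ be diagonal with entries $\rho/\{(1-\rho)u_t\}$. For $|v|$ at most a large constant $L$, (D.1) and Stirling's formula give
$$
-\log p(\mathbf z=z,y)=N\varepsilon^2\{\Phi(v)+O(\varepsilon)\}+O(\log N),
$$
where
$$
\Phi(v)=\tfrac12v^\top M^\top\Sigma^{-1}Mv+\tfrac12(v-w)^\top D(v-w).
$$
For $|v|>L$, Hoeffding's inequality gives $p(\mathbf z=z,y)\le\exp(-2\rho^2N\varepsilon^2|v-w|^2)$. The function $\Phi$ is uniformly strongly convex, and its minimizer $v^\star$ and minimum are bounded. There are only $(N+1)^{T+1}$ values of $z$. Choosing $L$ large and then $\varepsilon_0$ small, we conclude that $|v-v^\star|\le C\sqrt\varepsilon$ with posterior probability $1-o(1)$. Call these values of $z$ *typical*.

Put $k=\Sigma^{-1}Mv^\star$. The equation $\nabla\Phi(v^\star)=0$ reads
$$
w=(D^{-1}M^\top+M^{-1}\Sigma)k.
$$
Its coordinate at time zero is $w_0=(D_{00}^{-1}+\Sigma_{00})k_0+O(|k_{1:T}|)$. Hence $c\le|w|\le C|k|\le C(\varepsilon+|k_{1:T}|)$. For typical $z$ we have $h(z)=\varepsilon\{k+O(\sqrt\varepsilon)\}$. So, for small $\varepsilon_0$,
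$$
c\varepsilon\le|h_{1:T}(z)|\le|h(z)|\le C\varepsilon. \tag{D.2}
$$

*Step 3: dependence on the recovery rate.* Fix a typical $z$ and write $h=h(z)$. Relative to $\mu_z$, the transition of chain $n$ at time $t$ under $Q_z$ has its odds multiplied by $e^{\chi_t(\gamma^n)}$. Here $\chi_T=h_T$ and
$$
\chi_t(\gamma)=h_t+\log\frac{\gamma+(1-\gamma)e^{\chi_{t+1}(\gamma)}}{1-\lambda_Nz_t+\lambda_Nz_te^{\chi_{t+1}(\gamma)}} .
$$
Let $H_t=\sum_{s>t}|h_s|$. Backward induction gives $|\chi_t-h_t|+|\chi_t'|\le CH_t$ on $[0,1]$. Differentiation gives
$$
\chi_t'=\frac{1-e^{\chi_{t+1}}}{\gamma+(1-\gamma)e^{\chi_{t+1}}}+O(|\chi_{t+1}'|),\qquad\text{so}\qquad|\chi_t'|\ge c|h_{t+1}|-CH_{t+1}.
$$
If the last expression were below $c'\varepsilon$ for all $t<T$, backward induction would give $H_0\le Cc'\varepsilon$. For small $c'$ this contradicts (D.2). Hence there is $t=t(z)$ such that $|\chi_t'|\ge c'\varepsilon$ throughout $[0,1]$.

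*Step 4: proof of (a).* In each cluster, pair the agent with the $j$th smallest recovery rate with the agent with the $j$th largest, leaving at most one unpaired. Let $\Delta_e$ be the difference of rates in pair $e$. Each pair straddles a median, and the sum of squares about a median is at least that about the mean. So $\sum_e\Delta_e^2\ge V$.

Take $t=t(z)$ and a parent $x'$ with $I(x')=Nz_{t-1}$, a condition that is void when $t=0$. Condition on the number infected in each pair and on the unpaired states. This fixes the cluster counts. Under both $q_t(\cdot\mid x')$ and $Q_z(\cdot\mid x')$, the pairs with exactly one infection then choose their infected member independently. Under $q_t$ they use the prior log-odds, which are bounded. Under $Q_z$ the log-odds differ from these by between $c\varepsilon\Delta_e$ and $C\varepsilon$.

The conditional Hellinger affinity is thus at most $\prod_e(1-c\varepsilon^2\Delta_e^2)$, taken over these pairs. Under $Q_z(\cdot\mid x')$, each pair independently has exactly one infection with probability at least $c$. Cauchy–Schwarz over the conditioning variables gives
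$$
\sum_x\sqrt{q_t(x\mid x')Q_z(x\mid x')}\le e^{-c\varepsilon^2V}. \tag{D.3}
$$
Let $A^z$ consist of the pairs $(x',x)$ with such a parent and with $Q_z(x\mid x')\ge q_t(x\mid x')$. Given such a parent, (D.3) bounds both the $q_t$-probability of $A^z$ and the $Q_z$-probability of its complement.

Let $A_t$ be the union of the $A^z$ over typical $z$ with $t(z)=t$. Its proposal probability is at most $(N+1)^{T+1}e^{-c\varepsilon^2V}$ from any parent. By (D.1), the posterior probability of avoiding every $A_t$ is at most $o(1)+N^Ce^{-c\varepsilon^2V}$. Lemma A.1(a) gives
$$
\mathbb P(\hat p\ge p/2)\le o(1)+PN^Ce^{-c\varepsilon^2V},
$$
which proves (a).

*Step 5: proof of (b).* At each time, draw the cluster counts uniformly from their $W$ possible values, and then draw the state from $f(\cdot\mid x')$ conditioned on those counts. If $x'=0$, stay at $0$. Do not resample. This method is count-based.

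Let $\bar Q_z$ be defined like $Q_z$, with $\chi_t(\bar\gamma^n)$ in place of $\chi_t(\gamma^n)$ in every transition. A tilt that is constant on clusters does not change the law given the cluster counts. So the path proposal satisfies $q\ge W^{-T-1}\bar Q_z$ on paths with $\mathbf z=z$.

Since $|\chi_t'|\le C\varepsilon$, the chi-squared divergence between corresponding Bernoulli transitions of $Q_z$ and $\bar Q_z$ is at most $C\varepsilon^2(\tilde\gamma^n)^2$. Hence $\mathbb E_{Q_z}[Q_z/\bar Q_z]\le e^{C\varepsilon^2V}$. By (D.1) and Markov's inequality, for any $m>0$,
$$
\pi(\pi/q>m)\le o(1)+m^{-1}N^CW^{T+1}e^{C\varepsilon^2V}.
$$
The truncation in Lemma A.1(b), applied once to whole paths, gives $\mathbb E|\hat p/p-1|\le\sqrt{m/P}+2\pi(\pi/q>m)$. Since $W\ge N+1$, this proves (b). ∎

*Proof of Corollary 5.2.* For the lower bound, combine Proposition 5.1(a) with (C.5), taking $s=N^{2/3}(\log N)^{1/3}$. For the upper bound, apply Proposition 5.1(b) to $\lceil(N/\log N)^{1/3}\rceil$ consecutive clusters of nearly equal size. ∎
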